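\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ko}{k^{\mathrm{orth}}}
\newcommand{\kl}{k^{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sharp Thresholds for the Restricted Isometry Property of\\ Subspace Projection Matrices Under Optimal Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restricted isometry property (RIP) of structured matrices is usually obtained from random compression. We ask what the best compression can do for the projection matrices of $s$ dimensional subspaces of $\R^N$, when $s/N\to\rho\in(0,1/2]$. Suppose that a fraction $\delta$ of each squared distance may be lost. As $\delta$ grows, the number of measurements that an orthoprojector can save jumps from zero to order $\log N$, then to order $N$, then to order $N^2$. The jumps occur at $1/2$, at $2\rho$, and at an explicit semicircle integral $\gamma(\rho)$. The logarithmic phase is present only if $\rho>1/4$. A random orthoprojector saves nothing below $\gamma(\rho)$, and below that value no linear map at all saves a constant fraction of the measurements. One ingredient is an inequality in free probability: the square of a centered matrix-valued semicircular element of variance one dominates the Marchenko--Pastur law in convex order.
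\end{abstract}

\section{Introduction}

Structured signals can be described by fewer measurements than their ambient dimension, and the restricted isometry property (RIP) expresses that this can be done stably. For $N\times N$ matrices of rank $s$, it holds with $O(sN\log N)$ random measurements \cite{RFP}, and in fact with $O(sN)$ \cite{CP}. There are similar results for signals on manifolds \cite{EW}.

A subspace projection matrix has more structure than a matrix of low rank. Shen and Gu \cite{SG} computed the condition number of the manifold of these matrices. They deduced that a random orthoprojector has the RIP on it with $O(s(N-s)\log N)$ measurements, and they argued that the extra structure reduces the number of measurements needed. When $s$ is proportional to $N$, all these bounds are at least of the order of the ambient dimension. They do not tell us at which RIP constant compression becomes possible, whether random orthoprojectors are the best ones, or what the extra structure is worth.

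Related questions have been studied for other criteria. Measurement numbers for injectivity on low rank matrices are given in \cite{ENP,Xu}. Projections that preserve the chords of a manifold are designed numerically in \cite{BK,HSB}. Converse bounds on RIP constants for sparse vectors appear in \cite{SB}, and optimal condition numbers for positive semidefinite sensing matrices are studied in \cite{SX}. The closest sharp results are the RIP conditions for recovery of Cai and Zhang \cite{CZ} and Zhang and Li \cite{ZL}. These restrict which individual matrices can lie in the kernel of a map with a given RIP constant. Our question concerns the dimension of the kernel.

In this work we determine the order of the number of measurements that the best orthoprojector can save, for every $\rho=\lim s/N>0$ and every RIP constant other than three critical values. The same three values are thresholds for arbitrary linear maps.

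\section{Main result}\label{sec:main}

Let $\mathcal P_{N,s}$ be the set of orthogonal projection matrices of rank $s$ in $\R^{N\times N}$. Replacing $P$ by $I-P$, we assume $s\le N/2$. Differences of such matrices span the space $\Sy$ of traceless symmetric matrices, so $D=\dim\Sy=N(N+1)/2-1$ measurements preserve all distances exactly. We count savings from this number. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ is the operator norm.

\begin{definition}
The \emph{chord cone} is $\C=\{t(P-Q):P,Q\in\mathcal P_{N,s},\ t\ge0\}$. The \emph{loss} of a nonzero linear map $\A:\Sy\to\R^m$ is
\[
\delta(\A)=1-\frac{\min\{\|\A Z\|^2:Z\in\C,\ \|Z\|=1\}}{\max\{\|\A Z\|^2:Z\in\C,\ \|Z\|=1\}} .
\]
Let $\kl(\delta)$ be the largest value of $\dim\ker\A$ among linear maps with $\delta(\A)\le\delta$. Let $\ko(\delta)$ be the same maximum among orthoprojectors, that is, maps with orthonormal rows.
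\end{definition}

\begin{remark}
The least number of measurements is $D-\kl(\delta)$, or $D-\ko(\delta)$. A multiple of $\A$ preserves all distances in $\mathcal P_{N,s}$ within factors $1\pm\varepsilon$, as in \cite{SG}, exactly when $\sqrt{1-\delta(\A)}\ge(1-\varepsilon)/(1+\varepsilon)$. Maps defined on $\R^{N\times N}$ are covered by $\kl$ after restriction to $\Sy$.
\end{remark}

Let $\sigma$ be the semicircle law on $[-2,2]$. For $0<\rho\le1/2$ choose $x_\rho\ge0$ with $\sigma\{|x|>x_\rho\}=2\rho$, and put
\[
\gamma=\gamma(\rho)=\int_{|x|>x_\rho}x^2\,d\sigma .
\]
Explicitly, $\gamma=(\psi-\sin\psi\cos\psi)/\pi$, where $\psi-\sin\psi=2\pi\rho$. We have $\gamma>2\rho$ for $\rho<1/2$, and $\gamma\sim8\rho$ as $\rho\to0$.

\begin{theorem}\label{main}
Fix $0<\rho\le1/2$ and $0<\delta<1$, and let $N\to\infty$ with $s/N\to\rho$.
\begin{enumerate}
\item[(i)] If $\delta<\min\{2\rho,1/2\}$, then $\ko(\delta)=\kl(\delta)=0$ for large $N$.
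\item[(ii)] If $1/2<\delta<2\rho$, then $\ko(\delta)$ and $\kl(\delta)$ are $\Theta(\log N)$.
\item[(iii)] If $2\rho<\delta<\gamma$, then $\ko(\delta)=\Theta(N)$ and $\kl(\delta)=o(N^2)$. Moreover $\kl(\delta)=\Theta(N)$ if $\delta<\gamma_0$, where $\gamma_0>2\rho$ is given in \eqref{gamma0}.
\item[(iv)] If $\delta>\gamma$, then $\ko(\delta)$ and $\kl(\delta)$ are $\Theta(N^2)$. A uniformly random orthoprojector achieves this order with probability tending to one.
\item[(v)] If $\delta<\gamma$, then a uniformly random orthoprojector with any number $1\le m<D$ of rows has loss greater than $\delta$ with probability tending to one.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proof}. For $\rho=1/3$ the thresholds are $1/2$, $2/3$ and about $0.969$. For $\rho=1/2$ only (i) and (ii) occur. Thus for half-dimensional subspaces no measurement can be saved at distortion below $\sqrt2$, and $\Theta(\log N)$ can be saved at any larger fixed distortion.

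The theorem also measures the value of the projection structure. For orthoprojectors acting on all symmetric matrices of rank at most $2s$, the phases (iii) and (iv) are the same, and nothing can be saved below $2\rho$ (Remark \ref{lowrank}). In terms of these orders, the structure contributes exactly the logarithmic phase. The value $2\rho$ corresponds to the sharp recovery condition $\delta_{tr}<t/(4-t)$ of \cite{CZ,ZL}, taken at $tr=2s$ and $r=N/2$.

Part (iv) is a standard application of Gaussian comparison. The main work is to show that $\gamma$ cannot be lowered. It rests on the following inequality, in which $\tr$ is the normalized trace.

\begin{theorem}\label{convex}
Let $A_1,\dots,A_n$ be Hermitian matrices with $\sum_i\tr A_i^2=1$, and let $\mathsf x_1,\dots,\mathsf x_n$ be free standard semicircular elements with respect to a trace $\tau$. Let $\mu$ be the distribution of $\sum_iA_i\otimes\mathsf x_i$ under $\tr\otimes\tau$. Then for every continuous convex function $\varphi$ on $[0,\infty)$,
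\[
\int\varphi(x^2)\,d\mu\ \ge\ \int\varphi(x^2)\,d\sigma .
\]
\end{theorem}

Equality holds when $\sum_iA_i^2=I$. The limiting case $\varphi=-\log$ follows from the determinant formula of Mai and Speicher \cite{MaiS}.

Section \ref{sec:chords} studies how close a subspace of given dimension must come to $\C$, and contains the proof of Theorem \ref{convex}.

\section{Chords of the Manifold of Subspace Projection Matrices}\label{sec:chords}

Write $\lambda_1(H)\ge\dots\ge\lambda_N(H)$ for the eigenvalues of $H$. The spectrum is \emph{symmetric} if $\lambda_i=-\lambda_{N+1-i}$ for all $i$.

By the theory of principal angles \cite[Ch.~VII]{Bhatia}, $P-Q$ is supported on at most $s$ orthogonal planes, on each of which its eigenvalues have the form $\pm\sin\theta$. The planes and angles are arbitrary. Hence \emph{$\C$ consists of the symmetric matrices with symmetric spectrum and rank at most $2s$}. For example, when $N=2$ and $s=1$ the manifold is a circle and $\C=\Sy$.

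In particular, $\C$ contains every symmetric matrix that is block off-diagonal with respect to $U\oplus U^\perp$ with $\dim U\le s$. So $\C$ contains linear spaces of dimension $s(N-s)$, namely the tangent spaces of $\mathcal P_{N,s}$.

\subsection{Two norms associated with $\C$}

For $H\in\Sy$ let $|H|_\C=\max\{\langle H,Z\rangle:Z\in\C,\ \|Z\|=1\}$. Let $|\cdot|_*$ be the dual norm on $\Sy$. Its unit ball is the convex hull of the unit vectors of $\C$. Let $|H|_{(2s)}^2$ be the sum of the $2s$ largest squared eigenvalues of $H$, and put $c=\min\{2s/N,1/2\}$.

For an orthoprojector with kernel $K\neq0$,
\begin{equation}\label{orth}
\delta(\A)\le\max_{H\in K,\ \|H\|=1}|H|_\C^2,\qquad\text{with equality if }\dim K<s(N-s).
\end{equation}
Indeed, the minimum in the definition of $\delta(\A)$ is one minus the right side. The maximum in that definition is at most one, and it equals one when $K^\perp$ meets a tangent space nontrivially.

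\begin{lemma}\label{norms}
Let $H\in\Sy$.
\begin{enumerate}
\item[(a)] $|H|_\C^2=\frac12\sum_{i\le s}(\lambda_i-\lambda_{N+1-i})^2\le|H|_{(2s)}^2$.
\item[(b)] $\sqrt c\,\|H\|\le|H|_\C\le\|H\|\le|H|_*\le\|H\|/\sqrt c$.
\item[(c)] Suppose $H$ has symmetric spectrum. If $\theta_i=\theta_{N+1-i}\in[0,1]$ and $\sum_i\theta_i\le2s$, then $|H|_*^2\le\sum_i\lambda_i^2/\theta_i$, with the convention $0/0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the trace inequality $\langle H,Z\rangle\le\sum_i\lambda_i(H)\lambda_i(Z)$ and Cauchy--Schwarz.

For (b), let $t$ be the midpoint and $d$ the half-length of $[\lambda_{N+1-s},\lambda_s]$. For $i\le s$ write $\lambda_i=t+d+a_i$ and $\lambda_{N+1-i}=t-d-b_i$ with $a_i,b_i\ge0$, and put $w_i=a_i+b_i$. Since $H$ is traceless,
\[
\|H\|^2\le\|H-tI\|^2\le Nd^2+2d\sum w_i+\sum w_i^2,
\qquad
|H|_\C^2=2sd^2+2d\sum w_i+\tfrac12\sum w_i^2 .
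\]
This gives the first inequality. The second is clear, and the others follow by duality.

Part (c) is a form of the $k$-support norm \cite{AFS}. Let $u_i$ be orthonormal eigenvectors of $H$, and for $i\le N/2$ let $E_i=(u_iu_i^\T-u_{N+1-i}u_{N+1-i}^\T)/\sqrt2$. These matrices are orthonormal, $H=\sum\sqrt2\lambda_iE_i$, and any combination of $s$ of them lies in $\C$. Hence $\sum_{i\le N/2}\theta_i\langle Y,E_i\rangle^2\le|Y|_\C^2$ for all $Y\in\Sy$. Now apply Cauchy--Schwarz to $\langle H,Y\rangle$.
\end{proof}

We always scale a general linear map $\A$ so that the maximum of $\|\A Z\|$ over unit vectors of $\C$ is one. We associate with it the quadratic form
\[
p(H)=\|H\|^2-\|\A H\|^2 .
\]
Then $0\le p(Z)\le\delta(\A)\|Z\|^2$ on $\C$, and $p(H)=\|H\|^2$ on $\ker\A$. The form $p$ need not be convex. The next lemma, which is in the spirit of the polytope method of \cite{CZ}, shows that it is convex in enough directions.

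\begin{lemma}\label{hull}
For all $H\in\Sy$ we have $p(H)\le\delta(\A)\,|H|_*^2$ and $|p(H)|\le\|H\|^2/c$.
\end{lemma}

\begin{proof}
The second claim follows from $\|\A H\|\le|H|_*$ and Lemma \ref{norms}(b).

For the first, let $H=\sum_jw_jZ_j$ be a convex combination of unit vectors of $\C$, and put $z=\sum_jw_j\lambda(Z_j)$. Every symmetric matrix with spectrum $z$ lies in $\C$ and has norm at most one. By Ky Fan's inequalities $z$ majorizes $\lambda(H)$, so $\lambda(H)$ lies in the polytope spanned by the permutations of $z$. Identify vectors with diagonal matrices in an eigenbasis of $H$.

Each edge of this polytope is parallel to some $e_i-e_j$. These vectors lie in $\C$, so $p$ is convex along every line parallel to an edge. If $p$ attains its maximum over the polytope inside a face of positive dimension, it therefore also attains it on the boundary of that face. So the maximum is attained at a vertex, where $p\le\delta(\A)$.
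\end{proof}

\subsection{Subspaces of more than logarithmic dimension}

\begin{lemma}\label{borsuk}
Let $0<\eta<1$, and let $K\subset\Sy$ be a subspace with $\dim K>2+\log N/\log(1+\eta)$. Then $K$ contains a unit vector $H$ with
\[
|H|_*\le\sqrt{N/(2s)}+\sqrt{\eta/c}.
\]
\end{lemma}

\begin{proof}
Let $n=\lceil N/2\rceil$, $i_1=1$, and $i_{j+1}=\min\{n,\ i_j+1+\lfloor\eta i_j\rfloor\}$. This sequence reaches $n$ at an index $r\le2+\log N/\log(1+\eta)$. The map
\[
H\mapsto\big(\lambda_{i_j}(H)+\lambda_{N+1-i_j}(H)\big)_{j\le r}
\]
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some unit $H\in K$.

For $i\le n$ put $a_i=\lambda_i$ and $b_i=-\lambda_{N+1-i}$. Both sequences are nonincreasing, and they agree at each $i_j$. They are nonnegative, because $a_n=b_n$ and $a_n+b_n\ge0$. There are at most $\eta i_j$ indices strictly between $i_j$ and $i_{j+1}$, and for each of them $a_i$ and $b_i$ lie in $[a_{i_{j+1}},a_{i_j}]$. Summation by parts gives
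\[
\sum_{i\le n}(a_i-b_i)^2\le\eta\sum_{j<r}i_j\big(a_{i_j}^2-a_{i_{j+1}}^2\big)\le\eta\sum_{i\le n}a_i^2\le\eta .
\]
Let $H_0$ have the eigenvectors of $H$ and eigenvalues $(\lambda_i-\lambda_{N+1-i})/2$. Then $\|H_0\|\le1$ and $\|H-H_0\|^2\le\eta$. Apply Lemma \ref{norms}(c) with $\theta_i=2s/N$ to $H_0$, and Lemma \ref{norms}(b) to $H-H_0$.
\end{proof}

\subsection{Subspaces of more than linear dimension}

A Gaussian element of such a subspace has nearly the spectrum of a matrix-valued semicircular element. We therefore begin with Theorem \ref{convex}.

\begin{proof}[Proof of Theorem \ref{convex}]
The measure $\mu$ is symmetric and compactly supported. For $\im z>0$, the matrix $G=(\mathrm{id}\otimes\tau)(z-\sum A_i\otimes\mathsf x_i)^{-1}$ has $W=-\im G\succ0$ and satisfies the Dyson equation \cite[Ch.~9]{MingoS}
\[
G^{-1}=zI-\sum_iA_iGA_i .
\]
We first prove a variant of the self-energy bound of \cite{AEK}. Taking imaginary parts gives $W=G\big((\im z)I+\sum A_iWA_i\big)G^*$. So the matrices $B_i=W^{-1/2}GA_iW^{1/2}$ satisfy $\sum B_iB_i^*\preceq I$, and
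\begin{equation}\label{disk}
|z\tr G-1|=\Big|\sum_i\tr(GA_i)^2\Big|=\Big|\sum_i\tr B_i^2\Big|\le\sum_i\tr B_iB_i^*\le1 .
\end{equation}

Let $\nu$ and $\nu_0$ be the laws of $x^2$ under $\mu$ and $\sigma$. Both have mean one and are supported in some $[0,M]$. Put
\[
\omega(w)=\int\frac{u\,d\nu(u)}{w-u},\qquad
\zeta(w)=\int\frac{u\,d\nu_0(u)}{w-u}=\frac{w-2-\sqrt{w(w-4)}}2,
\]
where the root is asymptotic to $w$ at infinity. By symmetry of $\mu$ we have $\omega(z^2)=z\tr G-1$. So \eqref{disk} gives $|\omega|\le1$ in the upper half-plane. Consider there the function
\[
F(w)=\Big(\frac{\omega(w)}{\zeta(w)}-1\Big)\frac{\sqrt{w(w-4)}}{w}.
\]
Its boundary values satisfy $\im F\le0$ almost everywhere:
\begin{itemize}
\item on $(-\infty,0)$, all factors are real;
\item on $(0,4)$, we have $|\zeta|=1$, so the first factor has nonpositive real part, while the second is a positive multiple of $i$;
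\item on $(4,\infty)$, both $\zeta$ and the second factor are positive, and $\im\omega\le0$.
\end{itemize}
Since $1/\zeta=w-2-\zeta$, the function $F$ is $O(|w|^{-1/2})$ near zero, $O(1/|w|)$ at infinity, and bounded elsewhere. It thus belongs to the Hardy space $H^{3/2}$ and is the Poisson integral of its boundary values. Hence $\im F\le0$ in the whole half-plane. As $F$ is analytic and real on $\R\setminus[0,M]$, the Nevanlinna representation gives $F(w)=\int d\beta(a)/(w-a)$ for a finite positive measure $\beta$ on $[0,M]$.

Using $\zeta'=-\zeta/\sqrt{w(w-4)}$, we obtain
\[
\int\frac{d(\nu-\nu_0)(u)}{w-u}=\frac{\omega-\zeta}{w}=-\zeta'F=\iint\frac{u\,d\nu_0(u)\,d\beta(a)}{(w-u)^2(w-a)} .
\]
This identity extends to all $w\notin[0,M]$. Multiply by a polynomial $\varphi(w)$ and integrate over a large circle. The result is
\[
\int\varphi\,d(\nu-\nu_0)=\iint\varphi[u,u,a]\;u\,d\nu_0(u)\,d\beta(a),
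\]
where $\varphi[u,u,a]$ is the second divided difference. It is nonnegative if $\varphi$ is convex on $[0,M]$. Bernstein polynomials extend the inequality to all continuous convex $\varphi$.
\end{proof}

To pass to finite matrices we use a theorem of Bandeira, Boedihardjo and van Handel \cite[Cor.~2.9]{BBvH}. Let $X=\sum g_iA_i$ with Hermitian $A_i$ and independent standard Gaussian $g_i$, and let $\mu$ be the distribution of $\sum A_i\otimes\mathsf x_i$. Then
\begin{equation}\label{bbvh}
\Big|\E\tr f(X)-\int f\,d\mu\Big|\le C\,\|\Cov X\|_\op\,\|\E X^2\|_\op\,\|f\|_{W^{6,1}(\R)} .
\end{equation}
Here $\Cov X$ is the $N^2\times N^2$ covariance matrix of the entries, and $C$ is universal. We also use that eigenvalues are $1$-Lipschitz, so that the Gaussian Poincar\'e inequality gives
\begin{equation}\label{rigid}
\E\|\lambda(X)-\ell\|^2\le N\|\Cov X\|_\op,\qquad \ell:=\E\lambda(X).
\end{equation}
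The vector $\ell$ is a symmetric spectrum, since $X$ and $-X$ have the same law.

Define $\gamma_0=\gamma_0(\rho)$ by
\begin{equation}\label{gamma0}
\frac1{\gamma_0}=1+\max_{a\ge0}\Big\{(1-2\rho)a^2-\int(a-|x|)_+^2\,d\sigma\Big\}.
\end{equation}
For $a>0$ the function $u\mapsto(a-\sqrt u)_+^2$ is convex and not affine on $[0,4]$, so the integral exceeds $(a-1)_+^2$ by Jensen's inequality. Also $(1-2\rho)a^2-(a-1)_+^2\le1/(2\rho)-1$. Hence $\gamma_0>2\rho$ when $\rho<1/2$.

\begin{lemma}\label{gauss}
Let $X=X_N$ be centered Gaussian elements of $\Sy$ with $\E\|X\|^2=N$ and $\|\Cov X\|_\op\to0$. Then
\[
\E|X|_\C^2\ge(\gamma-o(1))N,\qquad \E|X|_*^2\le(1/\gamma_0+o(1))N .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a continuous convex function of compact support on $[0,\infty)$. Such a function is nonincreasing. We claim that
\begin{equation}\label{ell}
\liminf\frac1N\sum_i\varphi(\ell_i^2)\ge\int\varphi(x^2)\,d\sigma .
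\end{equation}
By \eqref{rigid} and uniform continuity, we may replace the average by $\E\tr\varphi(X^2)$.

Let $Q$ project onto the eigenvectors of $\E X^2$ with eigenvalue at most $L$, and let $X'=QXQ$. The corank of $Q$ is at most $N/L$, so $X-X'$ has rank at most $2N/L$. By interlacing, replacing $X$ with $X'$ changes $\tr\varphi(X^2)$ by at most $4\varphi(0)/L$.

We have $\|\E X'^2\|_\op\le L$, $\|\Cov X'\|_\op\to0$ and $\E\tr X'^2\le1$. Approximate $\varphi(x^2)$ uniformly by smooth functions of compact support, and apply \eqref{bbvh} to $X'$. Then apply Theorem \ref{convex}; a variance smaller than one only increases the integral, because $\varphi$ is nonincreasing. Letting $L\to\infty$ proves \eqref{ell}.

By \eqref{rigid} and Lemma \ref{norms}(b), it suffices to bound the two norms of $\diag\ell$. Note that $N-o(N)\le\|\ell\|^2\le N$. With $t=\ell_s^2\le N/(2s)$,
\[
|\diag\ell|_\C^2=\|\ell\|^2-(N-2s)t+\sum_i(t-\ell_i^2)_+ .
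\]
Pass to a subsequence on which $t$ converges, and use \eqref{ell}. The first claim follows from
\[
1-(1-2\rho)t+\int(t-x^2)_+\,d\sigma\ge1-(1-2\rho)t+\int_{|x|\le x_\rho}(t-x^2)\,d\sigma=\gamma .
\]

If $\ell$ has at most $2s$ nonzero entries, then $|\diag\ell|_*^2=\|\ell\|^2\le N/\gamma_0$. Otherwise choose $a>0$ so that the numbers $\theta_i=\min\{1,|\ell_i|/a\}$ sum to $2s$. Then $a\le N/(2s)$, and Lemma \ref{norms}(c) gives
\[
|\diag\ell|_*^2\le\sum_i\Big(\frac{\ell_i^2}{\theta_i}+a^2\theta_i\Big)-2sa^2=\|\ell\|^2+(N-2s)a^2-\sum_i(a-|\ell_i|)_+^2 .
\]
Pass to a subsequence on which $a$ converges, and use \eqref{ell} again.
\end{proof}

\subsection{Subspaces of quadratic dimension}

To reach $\gamma$ for a general linear map, we must control $p$ on the error made in approximating a kernel element by a chord. The following lemma does this.

The \emph{linear part} of a function of a centered Gaussian vector is its $L^2$ projection onto the linear functions of that vector. The remainder is its \emph{nonlinear part}.

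\begin{lemma}\label{chaos}
Fix $L$. For each $N$, let $X$ be a centered Gaussian symmetric matrix with $\|\Cov X\|_\op\le L/N$, and let $f_N:\R\to\R$ be odd and $L$-Lipschitz. Let $p$ be a quadratic form on $\R^{N\times N}$ with $|p(Y)|\le L\|Y\|^2$ and $p\ge0$ on $\C$. Then the nonlinear part $R$ of $f_N(X)$ satisfies $\E p(R)\ge-o(N)$.
\end{lemma}

\begin{proof}
We show that $R$ has nearly the covariance of a random element of $\C$.

\emph{Step 1: reduction to polynomials.} Adding an independent Gaussian matrix to $X$ produces a GOE matrix with covariance $L/N$ times the identity on symmetric matrices. By Jensen's inequality $\E\|X\|_\op\le M$ for a constant $M$. Gaussian concentration gives $\mathbb P(\|X\|_\op>M+u)\le e^{-Nu^2/(2L)}$.

Along a subsequence, $f_N$ converges uniformly on $[-M-1,M+1]$. So for each $\varepsilon>0$ there is a fixed odd polynomial $f$ with $\E\|f_N(X)-f(X)\|^2\le\varepsilon N$ for large $N$. Taking nonlinear parts is a contraction in $L^2$, so we may assume $f_N=f$. Put $Q=\Cov R$. The Poincar\'e inequality gives $\|Q\|_\op\le\|\Cov f(X)\|_\op=O(1/N)$.

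\emph{Step 2: an algebra of operators.} Call a sequence of operators on $\R^{N\times N}$ \emph{simple} if it is a sum of a bounded number of maps $Y\mapsto aYb$ and $Y\mapsto aY^\T b$, with $\|a\|_\op$ and $\|b\|_\op$ bounded. Call a sequence $W$ \emph{nearly simple} if $\|W\|_\op=O(1)$ and, for each $\varepsilon>0$, some simple $W'$ satisfies $\|W-W'\|\le\varepsilon N$ for large $N$. The last norm is the Hilbert--Schmidt norm.

Nearly simple sequences form an algebra. For products, write
\[
W_1W_2-W_1'W_2'=(W_1-W_1')W_2+W_1'(W_2-W_2')
\]
and choose $W_1'$ first. Approximating the square root uniformly by polynomials, we see that $W^{1/2}$ is nearly simple whenever $W\succeq0$ is.

\emph{Step 3: $NQ$ is nearly simple.} For odd $n,n'$, expand $\E(X^n)_{ij}(X^{n'})_{i'j'}$ by Wick's formula. In each pairing, an odd number of pairs join the two words $X^n$ and $X^{n'}$. By Gaussian integration by parts, the linear part of $f(X)$ is the expected derivative of $f$ applied to $X$. Its covariance is therefore the sum of the terms with exactly one joining pair. So $Q$ is a fixed linear combination of terms with at least three joining pairs. Consider one such term.

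Let $\mathcal E(B)=\E XBX$. For unit vectors $u,w,a,b$ we have $|\E(u^\T Xa)(b^\T Xw)|\le L/N$. The singular value decomposition of $B$ then gives
\begin{equation}\label{Ebound}
\|\mathcal E(B)\|_\op\le LN^{-1/2}\|B\|\le L\|B\|_\op .
\end{equation}
Whenever two consecutive random factors of a word are paired, replace the corresponding product $XBX$ by $\mathcal E(B)$, and repeat as long as possible. The deterministic matrices so created have bounded operator norm.

What remains is a tensor contraction along a connected multigraph without loops. The vertices are the remaining pairs, and there are at least three. The edges join consecutive factors of a word. There are four free legs, with indices $i,j,i',j'$. Each vertex has degree four, counting legs, and carries the tensor $\Cov X$ with bounded matrices applied to its indices.

Each vertex tensor has norm $O(1)$. Viewed as a matrix with one index against the other three, it has operator norm $O(N^{-1/2})$, because
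\[
\sum_j\|(\Cov X)(ue_j^\T)\|^2\le L^2/N\qquad(\|u\|=1).
\]
Contracting two tensors along all their common indices gives a tensor whose norm is at most the product of their norms. Suppose that two vertices are joined by exactly one or exactly three edges. Contracting them first gives a tensor of norm $O(N^{-1/2})$. The whole term then has norm $O(N^{-1/2})$ and is negligible.

Otherwise all edge multiplicities are even. The graph is then a path of double edges, with two legs at each end. If one word used both legs at one end, it would cross each double edge twice or not at all. The two words would then share exactly one vertex, which is excluded. So both words run from one end of the path to the other.

Regard the term as an operator $J$ from the two legs at one end to the two legs at the other. It is a product of at least three maps $Y\mapsto B_1\mathcal E(B_2YB_3)B_4$ with bounded $B_1,\dots,B_4$. Each has Hilbert--Schmidt norm $O(1)$, so $J$ has nuclear norm $O(1)$. Discarding the singular values of $J$ below $\varepsilon^2$ changes $J$ by $O(\varepsilon)$ in norm and leaves $O(\varepsilon^{-2})$ terms.

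By \eqref{Ebound}, $J$ and its adjoint send unit vectors to matrices of operator norm $O(N^{-1/2})$. So the remaining singular vectors are matrices of operator norm $O(\varepsilon^{-2}N^{-1/2})$. Each remaining term has the form $a_{ii'}b_{jj'}$ or $a_{ij'}b_{ji'}$, and $N$ times their sum is simple. This proves the claim.

\emph{Step 4: conclusion.} Let $W=(NQ)^{1/2}$, and let $\xi,\chi\in\R^N$ be independent standard Gaussian vectors. Since $\xi\chi^\T$ has identity covariance, $Y=W(\xi\chi^\T)$ is a symmetric matrix with covariance $NQ$. Thus $\E p(Y)=N\,\E p(R)$ and $\E\|Y\|^2=O(N^2)$.

Choose a simple $W'$ with $\|W-W'\|\le\varepsilon N$, and let $Y'$ be the symmetric part of $W'(\xi\chi^\T)$. Then $\E\|Y-Y'\|^2\le\varepsilon^2N^2$, and
\[
Y'=\sum_{j\le q}(u_jw_j^\T+w_ju_j^\T),\qquad u_j=a_j\xi,\quad w_j=b_j\chi,
\]
with $q$, $\|a_j\|_\op$ and $\|b_j\|_\op$ bounded. Let $U$ be the span of the $u_j$, and replace each $w_j$ by its projection onto $U^\perp$. As $U$ is independent of $\chi$, this changes $Y'$ by $O(N)$ in mean square. The new matrix is block off-diagonal with respect to $U\oplus U^\perp$, so it lies in $\C$ once $s\ge q$. Hence $\E p(Y)\ge-O(\varepsilon)N^2$ for large $N$. Since $\varepsilon$ is arbitrary, the lemma follows.
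\end{proof}

\section{Proof of Main Result}\label{sec:proof}

We first bound the dimension $k$ of the kernel $K$ of a map with loss at most $\delta$. We then construct orthoprojectors that match these bounds.

\subsection{Upper bounds on the saving}

\emph{Zero saving.} If $K$ contains a unit vector $H$, then Lemmas \ref{norms} and \ref{hull} give $1=p(H)\le\delta/c$. This proves (i).

\medskip
\emph{Logarithmic saving.} Let $\delta<2\rho$. Fix $\eta$ so small that $\delta\big(\sqrt{N/(2s)}+\sqrt{\eta/c}\big)^2<1$ for large $N$. By Lemma \ref{hull}, $K$ cannot contain the vector given by Lemma \ref{borsuk}. So $k=O(\log N)$.

\medskip
In the remaining cases, let $H$ be the Gaussian element of $K$ whose covariance is $N/k$ times the identity of $K$. Then $\E p(H)=\E\|H\|^2=N$.

\medskip
\emph{Subquadratic saving.} Suppose that $k\ge\alpha N^2$ along a subsequence, with $\alpha>0$. We show that $\delta\ge\gamma$. We look for a spectral function of a Gaussian matrix whose linear part is close to $H$ and whose norm $|\cdot|_*$ is small.

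Fix $0<\eta<1$, and define on $\Sy$
\[
\Phi(X)=\max_{Z\in\Sy}\Big\{\langle X,Z\rangle-\tfrac12|Z|_*^2-\tfrac\eta2\|Z\|^2\Big\}.
\]
This is the conjugate of an $\eta$-strongly convex function. So its gradient is the maximizer, and $\nabla\Phi$ is monotone and $1/\eta$-Lipschitz. The gradient is also odd and commutes with orthogonal conjugation. By homogeneity and $\|Z\|\le|Z|_*$, for $Z=\nabla\Phi(X)$ we have
\begin{equation}\label{Phi}
2\Phi(X)=\langle X,Z\rangle\ge|Z|_*^2,\qquad 2\Phi(X)\ge\frac{|X|_\C^2}{1+\eta}.
\end{equation}

Let the linear map $T:K\to\Sy$ minimize the strongly convex function
\[
\E\Big[\Phi(TH)+\tfrac\eta2\|TH\|^2-\langle TH,H\rangle\Big].
\]
Put $X=TH$ and $Z=\nabla\Phi(X)$. Stationarity says that
\begin{equation}\label{stat}
\E\langle Z+\eta X-H,\ T'H\rangle=0\quad\text{for every linear }T':K\to\Sy .
\end{equation}
In other words, the linear part of $Z$ is $H-\eta X$.

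We next bound $T$. Let $e\in K$ be a unit vector and $g=\langle H,e\rangle$. The reflection $H\mapsto H-2ge$ preserves the law of $H$, so monotonicity of $\nabla\Phi$ gives $\E\,g\langle Z,Te\rangle\ge0$. Taking $T'H=g\,Te$ in \eqref{stat} yields $\eta\|Te\|^2\le\langle e,Te\rangle$. Hence
\begin{equation}\label{cov}
\|T\|_\op\le1/\eta,\qquad\|\Cov X\|_\op\le\frac1{\alpha\eta^2N}.
\end{equation}

Put $x=(\E\|X\|^2/N)^{1/2}$ and $y=2\E\Phi(X)/N$. Taking $T'=T$ in \eqref{stat} gives $y\le\E\langle H,X\rangle/N\le x$. If $x\ge1$, then Lemma \ref{gauss} applies to $X/x$, and \eqref{Phi} gives $y\ge(\gamma-o(1))x^2/(1+\eta)$. Since $\gamma\le1$, in every case
\begin{equation}\label{xy}
y\le x\le\frac{1+\eta}\gamma+o(1).
\end{equation}

We now compare $Z$ with a scalar function of $X$. Let $\ell=\E\lambda(X)$. Conjugation by diagonal sign matrices shows that $\nabla\Phi(\diag\ell)=\diag z$ for some vector $z$. Conjugation by transpositions gives $|z_i-z_j|\le|\ell_i-\ell_j|/\eta$. Oddness and the symmetry of $\ell$ give $z_{N+1-i}=-z_i$. So there is an odd $1/\eta$-Lipschitz function $f_N$ with $f_N(\ell_i)=z_i$. By \eqref{rigid} and \eqref{cov},
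\[
\E\|Z-f_N(X)\|^2\le4\eta^{-2}\,\E\|\lambda(X)-\ell\|^2=O(1).
\]

Extend $p$ to $\R^{N\times N}$ by composing with the orthogonal projection onto $\Sy$, and apply Lemma \ref{chaos}. A function of $X$ has the same linear part with respect to $X$ as with respect to $H$. The linear and nonlinear parts of $Z$ are uncorrelated, so
\[
\E p(Z)\ge\E p(H-\eta X)-o(N)\ge(1-C_\rho\eta-o(1))N .
\]
The last step uses $\E p(H)=N$, the bound on $|p|$ in Lemma \ref{hull}, and \eqref{xy}. The constant $C_\rho$ depends only on $\rho$. On the other hand, Lemma \ref{hull}, \eqref{Phi} and \eqref{xy} give
\[
\E p(Z)\le\delta\,\E|Z|_*^2\le\delta yN\le\Big(\frac{\delta(1+\eta)}\gamma+o(1)\Big)N .
\]
Letting $N\to\infty$ and then $\eta\to0$ gives $\delta\ge\gamma$. Thus $\kl(\delta)=o(N^2)$ for all $\delta<\gamma$.

\medskip
\emph{Linear saving.} Suppose that $k/N\to\infty$ along a subsequence. Then Lemma \ref{gauss} applies to $H$. For any linear map, Lemma \ref{hull} gives $N\le\delta\,\E|H|_*^2$, and so $\delta\ge\gamma_0$.

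For an orthoprojector with $\delta<\gamma$, we already know that $k=o(N^2)$. So equality holds in \eqref{orth}, and $\delta N\ge\E|H|_\C^2\ge(\gamma-o(1))N$, a contradiction. This completes the upper bounds in (iii).

\subsection{Constructions}

By \eqref{orth}, it suffices to find subspaces of $\Sy$ on which $|H|_\C^2\le\delta\|H\|^2$.

\medskip
\emph{Logarithmic saving.} Let $\delta>1/2$, and fix an integer $M\ge2$ with $\frac12+\frac1{M-1}\le\delta$. Let $r$ be the largest integer with $2M^{2r}\le N$. Choose disjoint sets of coordinates $I_0,\dots,I_r$ with $|I_j|=M^{2j}$. For $x\in\R^{r+1}$, let $H$ be the diagonal matrix with entry $x_jM^{-j}$ on $I_j$ and zero elsewhere. Then $\|H\|=\|x\|$, and Lemma \ref{norms}(a) gives
\[
|H|_\C^2\le\tfrac12\|H\|^2-\tfrac12\sum_{i=1}^N\lambda_i\lambda_{N+1-i}.
\]
A product of two entries from one block is nonnegative. At most $\min\{|I_j|,|I_l|\}$ products have first factor from $I_j$ and second factor from $I_l$. Hence
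\[
-\sum_i\lambda_i\lambda_{N+1-i}\le\sum_{j\ne l}M^{-|j-l|}|x_jx_l|\le\frac2{M-1}\|x\|^2 .
\]
The traceless matrices of this form are a subspace of dimension $r=\Theta(\log N)$. This completes (ii).

\medskip
The other two constructions use a standard consequence of the Chevet--Gordon inequalities and Gaussian concentration \cite{Gordon,DS}. Let $\phi\le\|\cdot\|$ be a norm on a Euclidean space $V$, and let $G$ be a standard Gaussian element of $V$. With probability at least $1-2e^{-u^2/2}$, every $H$ in a uniformly random $k$ dimensional subspace of $V$ satisfies
\begin{equation}\label{gordon}
\phi(H)\le\frac{\E\phi(G)+\sqrt k+u}{\sqrt{\dim V}-\sqrt k-u}\,\|H\|,
\end{equation}
provided the denominator is positive. We take $\phi=|\cdot|_{(2s)}$, which dominates $|\cdot|_\C$, and $u=\sqrt k$. If $\limsup\E\phi(G)/\sqrt{\dim V}<\sqrt\delta$, then \eqref{gordon} allows $k$ to be a fixed positive fraction of $\dim V$.

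\medskip
\emph{Linear saving.} Let $\delta>2\rho$, and fix $r$ with $\sqrt{2\rho}+\sqrt{2/r}<\sqrt\delta$. Let $\Gamma_1,\dots,\Gamma_r$ be real symmetric traceless anticommuting involutions of size $2^r$, as in the usual tensor construction of Clifford generators. Put $n=\lfloor N/2^r\rfloor$. Let $V\subset\Sy$ consist of the block diagonal matrices
\[
2^{-r/2}\bigoplus_{l=1}^n\sum_{j=1}^rx_{lj}\Gamma_j,\qquad x_1,\dots,x_n\in\R^r,
\]
padded with zeros. This parametrization is an isometry from $\R^{rn}$, and block $l$ has eigenvalues $\pm2^{-r/2}\|x_l\|$.

Obtain $G'$ from $G$ by rescaling each $x_l$ to length $\sqrt r$. Then $\phi(G')^2\le2sr2^{-r}$, and $\E\|G-G'\|^2=n\,\E(\|x_1\|-\sqrt r)^2\le2n$. Therefore
\[
\frac{\E\phi(G)}{\sqrt{rn}}\le\sqrt{2\rho}+\sqrt{2/r}+o(1).
\]
This gives a kernel of dimension $\Theta(N)$ and completes (iii).

\medskip
\emph{Random orthoprojectors.} Take $V=\Sy$, so that $G$ is a traceless GOE matrix. By Wigner's theorem, with convergence of second moments, both $|G|_{(2s)}^2/\|G\|^2$ and $|G|_\C^2/\|G\|^2$ tend to $\gamma$ in probability. In particular $\E\phi(G)/\sqrt D\to\sqrt\gamma$, and \eqref{gordon} proves (iv).

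For (v), kernels of dimension at least $s(N-s)$ are excluded by the bound $\kl(\delta)=o(N^2)$. For smaller kernels, equality holds in \eqref{orth}. A uniformly random unit vector of a uniformly random kernel has the law of $G/\|G\|$. So the loss is at least $\gamma-o(1)$ in probability. This proves Theorem \ref{main}. \qed

\begin{remark}\label{lowrank}
Consider orthoprojectors on all symmetric matrices, and define the loss with the matrices of rank at most $2s$ in place of $\C$. Then \eqref{orth} holds with $|\cdot|_{(2s)}$ in place of $|\cdot|_\C$, so the last two constructions still work. A kernel $K$ with $\dim K\ge s(N-s)$ forces loss at least $\gamma-o(1)$, by restriction of the map to $\Sy$. So does a smaller kernel with $\dim K/N\to\infty$, by Lemma \ref{gauss} applied in $K\cap\Sy$. Finally, $|H|_{(2s)}^2\ge(2s/N)\|H\|^2$ for every $H$, so nothing can be saved when $\delta<2\rho$.
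\end{remark}

\section{Conclusion}

For projection matrices of rank $s\sim\rho N$, the best orthoprojector saves zero measurements, or of order $\log N$, $N$ or $N^2$, according to the position of the allowed loss relative to $1/2$, $2\rho$ and $\gamma(\rho)$. The three values come from three kinds of spectra in the kernel. A kernel of logarithmic dimension can keep all its spectra far from symmetric. A kernel of linear dimension can keep them nearly flat. Any larger kernel contains a matrix whose spectrum is at least as spread out as the semicircle.

Random orthoprojectors miss the two intermediate phases. They do attain the smallest loss at which any linear map can compress by a constant factor.

Several points remain open. We have not treated the critical values themselves or the leading constants within each phase. For $\gamma_0\le\delta<\gamma$, we have only shown that general linear maps save between order $N$ and $o(N^2)$ measurements, so in that range they might do better than orthoprojectors.

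\end{document}
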